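# Generalized Canonical Correlation Analysis Can Appear to Classify Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Canonical Correlation Analysis (GCCA) uses no labels, so it is tempting to fit it to training and test observations together. For any number of datasets and any GCCA criterion, with Gaussian noise and dimensions proportional to the sample size, we characterize the limiting laws of the projected test data and of a projected new observation. The reported error can fall below the Bayes error, and it can rank GCCA and CCA in the wrong order. In a two-class model it beats chance on pure noise above an explicit threshold, which CCA never reaches.

## 1. Introduction

When several datasets describe the same objects, those that will be missing at prediction time can still help to choose a representation of the one that remains. Whether they do help is usually decided by comparing test errors. This paper asks what that comparison measures.

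Let $X\in\mathbb R^m$ be a feature vector with class label $Y$, and let $Z_1,\dots,Z_S$ be auxiliary features. Shen, Sun, Tang and Priebe [1] derive an $m\times d$ projection $A$ by Canonical Correlation Analysis (CCA, $S=1$) or by GCCA ($S\ge2$) [2]. They then classify $A'X$ by linear discriminant analysis (LDA), and give population conditions under which GCCA improves CCA. In their experiments $A$ is computed from all $n$ observations, which are only afterwards split into training and test sets. We call this the *pooled protocol*. It reads no test label when fitting, and it applies one linear map to $X$ alone. It is remarked in [1] that using only the training set would be asymptotically equivalent. That is a fixed-dimension statement, whereas $m/n$ reaches $2/3$ in the experiments.

Label-free preprocessing is widely regarded as safe [3, p. 246], and a large empirical study finds negligible effects for scaling and principal components [4]. Moscovich and Rosset [5] showed that variance filtering, category grouping and rescaling can nevertheless bias cross-validation in regression. Theirs is the closest question to ours. The closest asymptotic results concern two datasets: Bao, Hu, Pan and Zhou [6] found the limits of the sample canonical correlations, and Bykhovskaya and Gorin [7] found the angles between sample and population canonical variables. Sharp thresholds are also known for specially designed spectral methods in two-view models [8] and in multi-view spiked Wigner models [9]. These results do not cover the GCCA criteria of [1], which are not eigenvalue problems, and they do not concern pooled test errors.

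This leads to the following questions. Can the auxiliary features of a test object pass its label through $A$? How much can pass, and can it produce an apparent improvement of GCCA over CCA? We answer them by reducing sample GCCA, for every criterion, to an explicit finite-dimensional problem.

The setting is given in Section 2 and the theorems in Section 3. Section 4 discusses their scope, and Section 5 evaluates the formulas. All proofs are in Section 6.

## 2. Preliminaries

Write $Z_0=X$, and let $m_s$ be the dimension of $Z_s$. We observe $n$ independent copies of $(Z_0,\dots,Z_S,Y)$, where $Y$ takes finitely many values. A prime denotes transpose, and $P_{\mathcal M}$ is the orthogonal projection onto $\mathcal M$.

**Assumption 1.** There are nonsingular matrices $H_s$ with
$$H_s(Z_s-EZ_s)=\begin{bmatrix}U_s\\ W_s\end{bmatrix},\qquad s=0,\dots,S.$$
The signals $U_s\in\mathbb R^{p_s}$ have identity covariance, and $p_s=0$ is allowed. The joint law of $(Y,U_0,\dots,U_S)$ is fixed and otherwise arbitrary. The $W_s$ are standard normal vectors, independent of each other and of $(Y,U_0,\dots,U_S)$. As $n\to\infty$, $S$ and $d$ are fixed and $m_s/n\to c_s\in(0,1)$.

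Let $\mathcal E$ be the space of centered vectors in $\mathbb R^n$, with inner product $x'y/n$. Let $\mathcal V_s\subset\mathcal E$ be the column space of the $s$th centered data matrix. GCCA chooses $n\times d$ matrices $x_s$, with orthonormal columns in $\mathcal V_s$, to maximize a continuous *criterion* $F$ of the correlation matrix $(x_s'x_k/n)_{s,k}$. The $i$th row of $x_0$ is $A'(X_i-\bar X)$, and this defines $A$.

For $d=1$ the criterion of [1] is
$$\sum_{0\le s<k\le S}\rho_{sk}^{\,r},\qquad \rho_{sk}=x_s'x_k/n,\quad r\ge1. \tag{1}$$
For $r>1$ the power may be read as $|\rho|^r$ or as $\operatorname{sgn}(\rho)|\rho|^r$.

We require the choice among maximizers to depend on the data only through $(\mathcal V_s)$, and to commute in law with orthogonal maps of $\mathcal E$. This can always be arranged by rotating at random, choosing a maximizer measurably, and rotating back.

The split into training and test sets is independent of the data, and each part contains at least a fixed fraction of the observations.

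**Definition 1.** Let $g$ be LDA trained on the training rows of $x_0$. The *reported error* $\hat L$ is its error rate on the test rows. The *true error* is
$$L=P\{g(A'(X-\bar X))\ne Y\mid\text{data}\}$$
for a new pair $(X,Y)$. The Bayes error of $X$ is denoted by $L^*$, so that $L\ge L^*$.

## 3. Main Results

Take an infinite sequence of independent standard normal variables, independent of the signals and the label. Let $\mathcal H$ be their linear span together with the signal coordinates, with inner product $E[vw]$. Let $\mathcal U_s$ be the span of the coordinates of $U_s$, and put $\mathcal U=\sum_s\mathcal U_s$. Fix disjoint $d$-tuples $G_0,\dots,G_S$ from the normal sequence, with spans $\mathcal G_s$.

**Definition 2.** A tuple $T=(T_0,\dots,T_S)$ with $T_s\in\mathcal H^d$ is *admissible* if, for each $s$, $E[T_sT_s']=I$ and every linear combination $v$ of the coordinates of $T_s$ satisfies
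$$\|P_{\mathcal G_s}v\|^2\ \ge\ (1-c_s)\,\|v-P_{\mathcal U_s}v\|^2. \tag{2}$$
It is *optimal* if its correlation matrix maximizes $F$ among admissible tuples.

In words, a canonical variable may use its own signal freely. Of its remaining variance, a fraction $1-c_s$ must be private noise. The fraction $c_s$ may be anything in $\mathcal H$, including the signals of the other datasets. Only boundedly many normal variables are needed, so optimal tuples exist by compactness.

**Theorem 1.** *Suppose Assumption 1 holds, and let $F$ be any criterion. For an admissible $T$ put $B=E[T_0U_0']$ and*
$$\tilde T_0=BU_0+(1-c_0)^{-1/2}(I-BB')^{1/2}N,$$
*where $N$ is an independent standard normal vector. For every $\varepsilon>0$, with probability tending to one, there is an optimal $T$ with the following properties, where laws are compared in the 2-Wasserstein distance.*

*(a) The sample correlation matrix of $(x_0,\dots,x_S)$ is within $\varepsilon$ of the correlation matrix of $T$.*

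*(b) The empirical law of the rows of $x_0$ with their labels, over the training set and over the test set, is within $\varepsilon$ of the law of $(T_0,Y)$.*

*(c) Given the data, the law of $(A'(X-\bar X),Y)$ for a new observation is within $\varepsilon$ of the law of $(\tilde T_0,Y)$.*

Thus the test rows look like the training rows, and both can carry signal that $X$ does not contain.

From here on $d=1$, the label is $Y=\pm1$ with equal probabilities, and all $c_s$ equal $c$. A feature has *strength* $\kappa\in(0,1)$ if its signal is the scalar
$$U_s=\sqrt\kappa\,Y+\sqrt{1-\kappa}\,\epsilon_s,$$
where the $\epsilon_s$ are standard normal and independent of each other and of $Y$. Its Bayes error is $\ell(\kappa)$, where
$$\ell(\theta)=\Phi\big(-\sqrt{\theta/(1-\theta)}\,\big)$$
and $\Phi$ is the standard normal distribution function. For $u,y\ge0$ with $u+y\le1$, define
$$\phi(u,y)=\Big[u+\big(\sqrt{(1-c)y}+\sqrt{c(1-u-y)}\,\big)^2\Big]^{1/2}\quad\text{if } y<(1-c)(1-u),$$
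and $\phi(u,y)=1$ otherwise. Limits of errors are in probability.

**Theorem 2.** *Let $X$ be pure noise ($p_0=0$), so that $L=L^*=1/2$. In (a) and (b), let every auxiliary feature have strength $\kappa$.*

*(a) If $r=1$ and $c<S/(S+1)$, then $\hat L\to\ell(\theta)$ for a constant $\theta\ge0$. The limit is below $1/2$ if and only if*
$$(1-c)(S-1)^2\kappa^2>Sc. \tag{3}$$
*In that case, with $\lambda=(S-1)\kappa$,*
$$\theta=\frac{ct}{1-y}\cdot\frac{S\kappa}{1+\lambda},$$
*where $(t,y)$ is the unique maximizer, over $t,y\ge0$ with $t+y\le1$, of the concave function*
$$f(t,y)=\phi(0,y)+S\,\phi\Big(\frac{(1+\lambda)t}{S},\frac{1-t-y}{S}\Big).$$
*Moreover, $\theta\to c$ as $S\to\infty$.*

*(b) Let $S\ge2$, $r\ge1$ and $0<\varepsilon<1$. For every sufficiently small $c$, $\hat L\le\ell((1-\varepsilon)\kappa c)$ with probability tending to one.*

*(c) For any auxiliary signals and any criterion, the Bayes error of $(T_0,Y)$ is at least $\ell(c)$, and $\hat L\ge\ell(c)-o_P(1)$.*

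Condition (3) never holds for $S=1$. For $S=2$ it says that $\lim n/m>1+2/\kappa^2$. In that range the protocol reports that GCCA improves CCA, although $X$ is independent of everything else. Parts (a) and (c) together show that $\ell(c)$ is the exact worst case.

The effect persists when the auxiliary features are no better than $X$.

**Theorem 3.** *Let all $S+1$ features have strength $\kappa$, with $r=1$ and $c<S/(S+1)$. Put $\bar\kappa=\kappa+c(1-\kappa)$ and*
$$t=\frac{(1-c)S\kappa^2-c}{(1-c)S\kappa^2-c\kappa}\quad\text{if }(1-c)S\kappa^2>c,\qquad t=0\quad\text{otherwise}.$$
*Then*
$$\hat L\to\ell(\bar\kappa t),\qquad L\to\ell\Big(\frac{(1-c)\kappa^2t}{\bar\kappa-c\kappa t}\Big).$$
*The limit of $\hat L$ is below the Bayes error $L^*=\ell(\kappa)$ if and only if $(1-c)S\kappa^2>\kappa+c$. This never holds for $S=1$.*

The bias can also reverse a comparison.

**Corollary 1.** *For every $c<1/2$ there are $S$ and a distribution satisfying Assumption 1 for which, with probability tending to one,*
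$$\hat L_{\rm GCCA}<L^*<\hat L_{\rm CCA}\qquad\text{but}\qquad L_{\rm CCA}<L_{\rm GCCA}.$$
*Here GCCA uses all auxiliary features with $r=1$, and CCA uses any one of them.*

The last result shows the mechanism at a fixed sample size. It does not use Assumption 1, and the $X$ data are arbitrary.

**Theorem 4.** *Fix $n$, the $X$ data, and labels containing both classes. Let $\mathbf y\in\mathcal E$ be the centered and normalized label vector, and suppose $P_{\mathcal V_0}\mathbf y\ne0$. Let the auxiliary observations be independent, with $Z_{si}\sim N(Y_i\mu,\Sigma)$ in dimension at most $n-2$, where $\mu\ne0$ and $\Sigma$ is nonsingular. For $r=1$, almost surely as $S\to\infty$, $x_0$ converges up to sign to $P_{\mathcal V_0}\mathbf y/\|P_{\mathcal V_0}\mathbf y\|$.*

The limit is the least-squares fit of the labels on $X$. With enough auxiliary datasets, however weak, pooled GCCA is therefore Fisher's discriminant computed from all the labels, including the test labels.

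## 4. Discussions

It is known that CCA of conditionally independent views finds the class structure without labels [10]. In the pooled protocol the auxiliary datasets do this for the individual test objects, and $A$ is then fitted to their consensus. Accordingly, as $S\to\infty$ the two limits in Theorem 3 become the classical limits of the resubstitution error and the true error of full-dimensional LDA [11]. The bias is removed by computing $A$ from the training observations only.

Theorem 1 can be checked against two-view theory. For $S=1$, above the threshold, the proof of Theorem 3 gives
$$1-B^2=\frac{c(1-c)(1-\kappa^2)}{(1-c)^2\kappa^2-c^2}.$$
This is the squared sine in [7, Theorem 2.5] for equal dimensions. For one vector in one random subspace, the necessity of a constraint like (2) is familiar from Gordon's theorem [12] and from bounds on projection pursuit [13], and Theorem 2(c) is a bound of that kind. Theorem 1 shows that these constraints describe several datasets exactly, and identifies what each criterion selects.

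The results have two limitations. First, [1] chooses the $d$ columns successively. For that rule, Theorem 1 applied to a criterion depending only on the first columns shows that the whole tuple is admissible and that its first columns are optimal. It does not identify the later columns. Second, the simulations of [1] have correlated noise in every coordinate, and its Wikipedia data need not satisfy Assumption 1. We do not claim that the improvements observed there are artifacts, and our results have no bearing on its population theorems.

## 5. Numerical Illustrations

The following numbers are evaluations of the limit formulas, not simulations. Take $c=0.1$ and $\kappa=0.5$ in Theorem 3, so that $L^*=15.9\%$.

| auxiliary features | 1 (CCA) | 2 | 3 | $S\to\infty$ |
|---|---|---|---|---|
| reported error | 21.1% | 16.8% | 15.6% | 13.4% |
| true error | 25.0% | 21.3% | 20.2% | 18.3% |

For pure noise with $c=0.1$ and $\kappa=0.9$, CCA reports $50\%$. GCCA with two auxiliary features reports about $38\%$, close to the floor $\ell(0.1)=36.9\%$. At the ratio $c=50/1382$ of the Wikipedia experiment, the two-class floor is $42.3\%$.

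## 6. Proofs

We use two published facts.

**(F1)** Let $M_s$ be independent GOE matrices, normalized to have the standard semicircle limit, and let $\mathsf m_s$ be free standard semicircular elements. Take any self-adjoint polynomial, with fixed matrix coefficients, in continuous functions of the $M_s$. Its extreme eigenvalues converge almost surely to the extreme points of the spectrum of the same expression in the $\mathsf m_s$. This is Schultz's theorem [14], with the standard extensions in [15, Proposition 7.3] and [16, Proposition 2.1].

**(F2)** Consider the projections onto independent, uniformly distributed real subspaces with limiting relative dimensions $c_s$. Normalized traces of polynomials in them converge in probability to those of free projections with traces $c_s$ [17].

### 6.1 Gram matrices of vectors from random subspaces

Consider families of $p$ vectors of type $*$ and $d$ vectors of each type $0,\dots,S$. Write $\Gamma_{ss}$ for the type-$s$ diagonal block of a Gram matrix $\Gamma$. For $\mathbf c=(c_*,c_0,\dots,c_S)\in[0,1)^{S+2}$, let $\mathcal C(\mathbf c)$ be the set of $\Gamma$ for which there are matrices $\Gamma^s\succeq0$ with
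$$\sum_s\Gamma^s\preceq\Gamma,\qquad \Gamma^s_{ss}\succeq(1-c_s)\Gamma_{ss}\quad\text{for every type }s.$$
This is a convex cone, and membership is a closed condition on $(\Gamma,\mathbf c)$.

Equivalently, $\Gamma$ is the Gram matrix of vectors $v_i$ in a space with mutually orthogonal projections $P_s$ such that
$$\|P_sv\|^2\ge(1-c_s)\|v\|^2\quad\text{on the span }\mathcal T_s\text{ of the type-}s\text{ vectors}. \tag{4}$$
Given the projections, let $\Gamma^s$ be the Gram matrix of $(P_sv_i)_i$. Given the matrices, realize the $\Gamma^s$ and $\Gamma-\sum_s\Gamma^s$ in orthogonal spaces and add the vectors.

We can always pass to a *normal form*, in which (4) is an equality and $\operatorname{ran}P_s=P_s\mathcal T_s$. Indeed, the map $D_s:P_sv\mapsto\sqrt{1-c_s}\,v$ for $v\in\mathcal T_s$, extended by zero on the orthogonal complement, is a contraction. Replace $\Gamma^s$ by the Gram matrix of $(D_sP_sv_i)_i$, and realize it in the span of these vectors.

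**Proposition 1.** *Let $\mathcal W_0,\dots,\mathcal W_S$ be independent uniform subspaces of $\mathbb R^\nu$ with $\dim\mathcal W_s/\nu\to c_s\in(0,1)$, and put $c_*=0$. Let $j_1,\dots,j_p$ be deterministic orthonormal vectors. Let $\mathcal C_\nu$ be the set of Gram matrices of $j_1,\dots,j_p$ together with any $d$ vectors from each $\mathcal W_s$. Then, in probability:*

*(i) for every $b$, $\sup\{\operatorname{dist}(\Gamma,\mathcal C(\mathbf c)):\Gamma\in\mathcal C_\nu,\ \operatorname{tr}\Gamma\le b\}\to0$;*

*(ii) for every $\Gamma\in\mathcal C(\mathbf c)$ with $\Gamma_{**}=I$, $\operatorname{dist}(\Gamma,\mathcal C_\nu)\to0$.*

*Proof of (i).* Let $\Gamma_0\succeq0$ lie outside $\mathcal C(\mathbf c)$. Separate it from the cone, add a small multiple of the identity to the separating matrix, and rescale. This gives a symmetric $Q$ with $\operatorname{tr}Q\Gamma_0<0$ and $\operatorname{tr}Q\Gamma\ge2\operatorname{tr}\Gamma$ on $\mathcal C(\mathbf c)$. By compactness, there is $\delta>0$ such that $\operatorname{tr}Q\Gamma\ge\operatorname{tr}\Gamma$ on $\mathcal C(\mathbf c+\delta)$.

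It suffices to show that $\operatorname{tr}Q\Gamma\ge0$ on $\mathcal C_\nu$ with probability tending to one. Finitely many such $Q$ then exclude any compact set of Gram matrices disjoint from $\mathcal C(\mathbf c)$.

After a common Haar rotation, $\mathcal W_*=\operatorname{span}(j_i)$ is one more independent uniform subspace. We may therefore take the $\mathcal W_s$, including $\mathcal W_*$, to be spanned by the leading eigenvectors of independent GOE matrices $M_s$.

Let the $\mathsf m_s$ act by left multiplication on the $L^2$ space of the von Neumann algebra they generate. Choose $a_s$ so that $\mathsf p_s=1\{\mathsf m_s>a_s\}$ has trace $c_s+\delta$. Let $P_s$ project onto the closed span of the alternating products of centered elements whose first factor is a function of $\mathsf m_s$. By freeness the $P_s$ are mutually orthogonal, and $\mathsf p_s-(c_s+\delta)$ maps $\ker P_s$ into $\operatorname{ran}P_s$. Hence
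$$(1-P_s)\mathsf p_s(1-P_s)=(c_s+\delta)(1-P_s),\qquad\text{so}\qquad\|(1-P_s)\mathsf p_s\|^2\le c_s+\delta.$$
By (4), vectors taken from the ranges of the $\mathsf p_s$ have real Gram matrices in $\mathcal C(\mathbf c+\delta)$.

Put $\mathsf p=\operatorname{diag}(\mathsf p_{s(i)})$, where $s(i)$ is the type of index $i$. We have shown that the compression of $Q\otimes1$ to $\operatorname{ran}\mathsf p$ is at least $1$. It follows that
$$Q\otimes1+\Lambda(1-\mathsf p)\ge\tfrac12\qquad\text{for }\Lambda=\tfrac12+\|Q\|+2\|Q\|^2.$$
Choose a continuous $f_s\ge0$ that equals $1$ on $(-\infty,a_s]$ and vanishes on the upper half-line of semicircle mass $c_s+\delta/2$. Since $f_s(\mathsf m_s)\ge1-\mathsf p_s$, (F1) gives
$$Q\otimes I+\Lambda\operatorname{diag}\big(f_{s(i)}(M_{s(i)})\big)\succeq0$$
with probability tending to one. By the semicircle law, $f_s(M_s)$ vanishes on $\mathcal W_s$ with probability tending to one. Evaluating the last inequality on vectors from the $\mathcal W_s$ proves (i).

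*Proof of (ii).* Realize $\Gamma$ in normal form in a finite-dimensional space $H$. For $s=0,\dots,S$ put $b_s=\sqrt{(1-c_s)/c_s}$. Define $C_s$ to be zero on $\ker P_s$, and set
$$C_sP_sv=b_s(v-P_sv),\qquad v\in\mathcal T_s.$$
Equality in (4) gives $C_s'C_s=P_s$. Also $C_s^2=0$.

Fix $\tau\in(0,1)$ and put $\Delta=(I-\tau^2\sum_{s=0}^SP_s)^{1/2}$. Let $e_w$ be orthonormal vectors indexed by the words $w=s_1\cdots s_k$ in $0,\dots,S$ with no equal adjacent letters, including the empty word. Define
$$Kh=\sum_{w=s_1\cdots s_k}\tau^{k}\,e_w\otimes\Delta C_{s_k}\cdots C_{s_1}h .$$
Put $a_k=\tau^{2k}\sum_{|w|=k}\|C_{s_k}\cdots C_{s_1}h\|^2$. The words of length $k$ contribute $a_k-a_{k+1}$ to $\|Kh\|^2$, and $a_{k+1}\le\tau^2a_k$. So $K$ is an isometry.

For $v$ of type $*$ we have $Kv=e_\emptyset\otimes v$. For $v$ of type $s\ne*$, put $h=v-P_sv$. Then $C_sh=0$, so $Kh$ involves no word beginning with $s$. If $\sigma_s$ prefixes the letter $s$, then
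$$Kv=Kh+\tau b_s\sigma_sKh+\sqrt{1-\tau^2}\;e_\emptyset\otimes P_sv .$$
Thus $\|Kv-(1+b_s\sigma_s)Kh\|\to0$ as $\tau\to1$.

Now put $R_s=(P_{\mathcal W_s}-c_s)/\sqrt{c_s(1-c_s)}$. Let $J:H\to\mathbb R^\nu$ be a deterministic isometry taking the type-$*$ vectors to the $j_i$. Define a linear map by
$$\iota(e_w\otimes h)=R_wJh,\qquad R_w=R_{s_1}\cdots R_{s_k}.$$
The matrix $M=R_w'R_{\tilde w}$ is bounded, and its law is invariant under orthogonal conjugation. Hence
$$\langle Jh,MJ\tilde h\rangle=\langle h,\tilde h\rangle\operatorname{tr}M/\nu+o_P(1).$$
By (F2), $\operatorname{tr}M/\nu\to1\{w=\tilde w\}$. So $\iota$ asymptotically preserves inner products of fixed, finitely supported vectors.

Let $K^{(k)}$ be the truncation of $K$ to words of length at most $k$. Since $1+b_sR_s=P_{\mathcal W_s}/c_s$,
$$\iota\big((1+b_s\sigma_s)K^{(k)}h\big)=c_s^{-1}P_{\mathcal W_s}\,\iota(K^{(k)}h)\in\mathcal W_s .$$
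Let $\nu\to\infty$, then $k\to\infty$, then $\tau\to1$. The Gram matrix of these vectors and the $j_i$ tends to $\Gamma$. ∎

### 6.2 Proof of Theorem 1

Condition on the sampled signals and labels, which almost surely obey the law of large numbers.

*(a)* Let $\xi\in\mathcal H^p$ be an orthonormal basis of $\mathcal U$. Center its sample and orthonormalize it symmetrically to obtain an $n\times p$ matrix $\mathbf j$. This changes the sample by $o(1)$ in mean square. Use $\mathbf j$ to identify $\mathcal U$ with a subspace of $\mathcal E$. Then $\mathcal V_s=\mathcal U_s^n+\mathcal W_s$, where $\mathcal U_s^n\subset\mathcal U$ tends to $\mathcal U_s$ and the $\mathcal W_s$ are independent uniform subspaces of $\mathcal E$.

Uniformly over unit $u\in\mathcal U$, $\|P_{\mathcal W_s}u\|^2\to c_s<1$. So, with probability tending to one, every unit vector of $\mathcal V_s$ is $u+w$ with $u\in\mathcal U^n_s$ and $w\in\mathcal W_s$ of uniformly bounded norm. Decompose the columns of arbitrary orthonormal frames $x_s$ in this way, and apply Proposition 1(i) to the parts $w$.

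A member of $\mathcal C(\mathbf c)$ with $\Gamma_{**}=I$ has a normal form with $\operatorname{rank}P_s\le d$ for $s\ne*$. It can therefore be realized in $\mathcal H$, with type-$*$ vectors $\xi$ and $\operatorname{ran}P_s\subset\mathcal G_s$. For $v=u+w$ with $u\in\mathcal U_s$ and $w\in\mathcal T_s$,
$$\|P_{\mathcal G_s}v\|^2\ge(1-c_s)\|w\|^2\ge(1-c_s)\|v-P_{\mathcal U_s}v\|^2 .$$
By compactness, uniformly over all frames, the Gram matrix of $(\mathbf j,x_0,\dots,x_S)$ is within $o_P(1)$ of the covariance matrix of $(\xi,T)$ for some admissible $T$.

Conversely, let $T$ be admissible. The vectors $\xi$ and the coordinates of the $T_s-P_{\mathcal U_s}T_s$ satisfy (4), with $P_*=P_{\mathcal U}$ and $P_s=P_{\mathcal G_s}$. Apply Proposition 1(ii), add back the signal parts, and orthonormalize. This gives frames whose Gram matrix with $\mathbf j$ tends to the covariance matrix of $(\xi,T)$.

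Since $F$ is continuous, the sample maximum tends to the admissible maximum. By compactness, the tuple $T$ that approximates the GCCA solution can be taken optimal. This proves (a).

*(b)* Orthogonal maps of $\mathcal E$ that fix $\mathbf j$ preserve the conditional law of $(\mathcal V_s)$, and hence that of $(x_s)$. With $M=\mathbf j'x_0/n$, we may therefore write
$$x_0=\mathbf jM+O(I-M'M)^{1/2}.$$
Here $O$ is a uniform orthonormal $d$-frame in $\mathcal E$ orthogonal to $\mathbf j$, independent of the Gram matrix in (a). Such a frame is obtained by projecting and orthonormalizing a standard normal matrix with rows $N_i$, which changes that matrix by $o_P(1)$ in mean square.

Up to this error, the rows of $x_0$ are $M'\xi_i+(I-M'M)^{1/2}N_i$. The empirical law of $(\xi_i,N_i,Y_i)$ over either set converges in the 2-Wasserstein distance, and $M=E[\xi T_0']+o_P(1)$. This proves (b).

*(c)* Let $\mathbf U$ and $\mathbf W$ be the centered samples of $U_0$ and $W_0$, and write $x_0=\mathbf U\alpha+\mathbf W\beta$. Regress both $x_0$ and $\mathbf W$ on $\mathbf U$:
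$$x_0=\mathbf U\hat B'+x^\perp,\qquad \mathbf W=\mathbf U\Theta+OD.$$
Now $O$ denotes a basis of $\mathcal V_0\ominus\operatorname{span}\mathbf U$ with $O'O=I$, determined by that space. Then
$$\beta=D^{-1}O'x^\perp,\qquad\alpha=\hat B'-\Theta\beta.$$

By Gaussian invariance, $\Theta$, $D$ and $\mathcal V_0$ are independent. The columns of $\Theta$ are independent $N(0,(\mathbf U'\mathbf U)^{-1})$. The matrix $DD'$ is orthogonally invariant and has the eigenvalues of $D'D$, so it is standard Wishart of order $m-p_0$ with $n-1-p_0$ degrees of freedom. Because $x_0$ depends on $\mathbf W$ only through $\mathcal V_0$, it is independent of $(\Theta,D)$.

For fixed $u$, $u'(DD')^{-1}u$ has the law of $u'u/\chi^2_{n-m}$ [18]. By polarization,
$$\beta'\beta=\frac{x^{\perp\prime}x^\perp}{n-m}+o_P(1)=\frac{I-BB'}{1-c_0}+o_P(1).$$
Consequently $\Theta\beta=O_P(n^{-1/2})$ and $\alpha=B'+o_P(1)$.

A new observation is projected to $\alpha'(U_0-\bar U_0)+\beta'(W_0-\bar W_0)$. We have $\bar U_0\to0$, and $\beta'\bar W_0=O_P(n^{-1/2})$ because $\bar W_0$ is independent of the centered data. This proves (c). ∎

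### 6.3 The limit problem for the sum of correlations

*Reading off the errors.* In the models of Theorem 2(a,b), Theorem 3 and Corollary 1, every element of $\mathcal H$ is a multiple of $Y$ plus an independent normal variable. Put $\gamma=E[T_0Y]$; condition (2) keeps $|\gamma|$ away from $1$. By Theorem 1 and Pólya's theorem, the test errors of all half-line rules are uniformly close to their errors under $(T_0,Y)$. The training moments are also close to those of $(T_0,Y)$.

If $\gamma^2$ is bounded away from zero over optimal tuples, LDA approaches the rule $\operatorname{sgn}(\gamma x)$. If $\gamma=0$, every rule has error $1/2$. In both cases
$$\hat L=\ell(\gamma^2)+o_P(1). \tag{5}$$
If $X$ has strength $\kappa$, the same argument for $\tilde T_0$ gives
$$L\ge\ell\Big(\frac{\kappa(1-c)B^2}{1-cB^2}\Big)+o_P(1), \tag{6}$$
with equality when $B\gamma>0$ for all optimal tuples or $B=0$ for all of them.

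*An inequality.* Let $r=1$ and $c<S/(S+1)$. Maximizing (1) is the same as maximizing
$$\Big\|\sum_sT_s\Big\|=\max_{\|V\|=1}\sum_s\langle V,T_s\rangle.$$
For a unit $V\in\mathcal H$ put $u_s=\|P_{\mathcal U_s}V\|^2$, $y_s=\langle V,G_s\rangle^2$ and $t=\|P_{\mathcal U}V\|^2$. For $z>c/(1-c)$ put
$$\eta=c(1+1/z)<1,\qquad\Omega_s=\eta I+(1-\eta)\big(P_{\mathcal U_s}+(1+z)P_{\mathcal G_s}\big).$$
The eigenvalues of $\Omega_s$ are $1$ on $\mathcal U_s$, $(1-c)(1+z)$ on $\mathcal G_s$, and $\eta$ on the remaining space. If a unit $T_s$ has squared norms $a$ and $b$ in the last two of these spaces, then
$$\langle T_s,\Omega_s^{-1}T_s\rangle-1=\frac{(1-c)z-c}{1+z}\Big(\frac bc-\frac a{1-c}\Big).$$
So (2) is equivalent to $\langle T_s,\Omega_s^{-1}T_s\rangle\le1$. By Cauchy–Schwarz, an admissible $T_s$ satisfies
$$\langle V,T_s\rangle^2\le\langle V,\Omega_sV\rangle=\eta+(1-\eta)\big(u_s+(1+z)y_s\big). \tag{7}$$
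A unit $T_s$ is admissible and gives equality if and only if
$$T_s\propto\Omega_sV\quad\text{and}\quad(1-c)z^2y_s=c(1-u_s-y_s). \tag{8}$$

Let $1+\lambda$ be the largest eigenvalue of $\sum_sP_{\mathcal U_s}$. Then $\sum_su_s\le(1+\lambda)t$ and $\sum_sy_s\le1-t$. For $z\ge\lambda$, summing (7) gives
$$\frac{\big(\sum_s\langle V,T_s\rangle\big)^2}{S+1}\le\sum_s\langle V,T_s\rangle^2\le(S+1)\eta+(1-\eta)(1+z)=(1+z)\Big(1-c+\frac{Sc}z\Big). \tag{9}$$
Equality throughout forces the $\langle V,T_s\rangle$ to be equal. It also forces (8), $\sum_su_s=(1+\lambda)t$ and $\sum_sy_s=1-t$. Summing (8) then yields
$$(1-c)z^2(1-t)=c(S-\lambda t). \tag{10}$$

**Lemma 1.** *Put $z_*=\sqrt{Sc/(1-c)}$. If $\lambda\le z_*$, every optimal tuple is orthogonal to $\mathcal U$, so that $\gamma=0$ and $B=0$.*

*Proof.* We have $c/(1-c)<z_*<S$. Take $z=z_*$. The choice $V=\sum_sG_s/\sqrt{S+1}$ with $T_s\propto\Omega_sV$ gives equality in (9), so every optimum does. Equation (10) becomes $St=\lambda t$, hence $t=0$. Then $T_s\propto\Omega_sV$ is orthogonal to $\mathcal U$. ∎

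### 6.4 Proof of Theorem 2

*(a)* Here $\lambda=(S-1)\kappa$, and (3) says that $\lambda>z_*$. If (3) fails, Lemma 1 and (5) give $\theta=0$. So assume (3). Then $S\ge2$, and $1-c>S/(S^2-S+1)$, which implies $S(1-c)>1$.

By (7) and (8), the maximum of $\langle V,T_s\rangle$ over admissible $T_s$ is $\phi(u_s,y_s)$, and $\phi^2$ is the infimum over $z$ of the right side of (7). For $y_s=0$ this follows by letting $z\to\infty$. For $y_s\ge(1-c)(1-u_s)$, $V$ itself is admissible and we let $z\downarrow c/(1-c)$. Thus $\phi^2$ and $\phi$ are concave and nondecreasing in each argument. They are strictly increasing where $\phi<1$.

Jensen's inequality now gives $\sum_s\langle V,T_s\rangle\le f(t,y_0)$. Let $\bar U$ be the normalized sum of the signals, which spans the top eigenspace of $\sum_sP_{\mathcal U_s}$. The value $f(t,y)$ is attained at
$$V=\sqrt t\,\bar U+\sqrt y\,G_0+\sqrt{(1-t-y)/S}\,\sum_{s\ge1}G_s .$$
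Hence $(t,y_0)$ maximizes $f$ at every optimum.

Write $f=\phi_0+S\phi_1$. If $\phi_1=1$, then $1-t-y\ge(1-c)(S-(1+\lambda)t)$. The right side is positive and at least $S(1-c)(1-t)$, which contradicts $S(1-c)>1$. So $\phi_1<1$ everywhere, and $\phi_1$ has strictly negative slope in $y$. On the other hand, $\phi_0$ has zero slope for $y\ge1-c$. Every maximizer therefore has $y<1-c$.

On a segment of maximizers, the concave functions $\phi_0$ and $\phi_1$ must be affine. Their squares are concave, so they are constant, and hence $y$ is constant. As a function of $t$, $\phi_1^2$ is affine plus a positive multiple of
$$\sqrt{(1-y-t)(S-1+y-\lambda t)}.$$
Since $\lambda<S-1$, the two factors are not proportional, and this function is strictly concave. So the maximizer is unique.

On the edge $t=0$, Jensen's inequality shows that $f$ is largest at $y=1/(S+1)$. The minimizing $z$ there is $z_*$, so
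$$\partial_t\phi_1^2=(1-\eta)(\lambda-z_*)/S>0.$$
Thus the maximizer has $t>0$.

Strict monotonicity of $\phi$ forces $\sum_su_s=(1+\lambda)t$ at every optimum, that is, $P_{\mathcal U}V=\pm\sqrt t\,\bar U$. Since $y<1-c$, the best admissible $T_0$ is
$$T_0=\pm\sqrt{1-c}\,G_0+\sqrt{c/(1-y)}\,(V-P_{\mathcal G_0}V).$$
As $(E[\bar UY])^2=S\kappa/(1+\lambda)$, we get $\gamma^2=\theta$, and (5) applies.

As $S\to\infty$, $f/S\to\phi(\kappa t,0)$ uniformly, and this limit is strictly increasing in $t$. Hence $t\to1$, $y\to0$ and $\theta\to c$.

*(b)* Let $c\to0$, and let $T$ be optimal. For $s\ge1$ write $T_s=B_sU_s+w_s$ with $w_s\perp U_s$, and put $w_0=T_0$. By (2), $w_s$ is within $\sqrt c\,\|w_s\|$ of $\mathcal G_s$. So, for distinct $s,k\ge1$,
$$\langle T_0,T_s\rangle=O(\sqrt c),\qquad\langle T_s,T_k\rangle=\kappa B_sB_k+O(\sqrt c).$$
Compare with the admissible choice $T_s=U_s$ for $s\ge1$. After sign changes that preserve the criterion, we find $B_s\to1$. Therefore $T_s\to U_s$ and $\langle T_s,G_0\rangle=o(\sqrt c)$.

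The admissible choices of $T_0$ are $\pm(1-c\|v\|^2)^{1/2}G_0+\sqrt c\,v$, with $v\perp G_0$ and $\|v\|\le1$. Uniformly over them,
$$\langle T_0,T_s\rangle=\sqrt c\,\big(\langle v,U_s\rangle+o(1)\big).$$
So, for the optimal $T_0$, every limit point $v_*$ of $P_{\mathcal U}v$ maximizes $\sum_s\langle v,U_s\rangle^r$ on the unit ball of $\mathcal U$.

This maximizer is a unit vector $v_*=\sum_sa_sU_s$ whose nonzero coefficients have one sign. For the signed power, this is the Lagrange condition, because the derivative of the power is nonnegative. For $|\rho|^r$, duality shows that $a$ maximizes $\|\sum_sa_sU_s\|$ on a sphere of the norm dual to the $r$-norm. Mixed signs are then excluded because $\kappa>0$.

It follows that $|E[v_*Y]|=\sqrt\kappa\sum_s|a_s|\ge\sqrt\kappa$. Hence $\gamma^2\ge(1-o(1))\kappa c$ uniformly over optimal tuples, and (5) proves (b).

*(c)* By (2), $T_0=\sigma G_0+D$, where $\sigma^2\ge1-c$, $ED^2\le c$, and $G_0$ is independent of $(D,Y)$. Let $D_\pm$ have the laws of $D$ given $Y=\pm1$, coupled arbitrarily. The total variation distance between the two class-conditional laws of $T_0$ is at most
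$$E\Big[2\Phi\Big(\frac{|D_+-D_-|}{2|\sigma|}\Big)-1\Big]\le2\Phi\Big(\frac{E|D|}{|\sigma|}\Big)-1\le1-2\ell(c),$$
by concavity of $\Phi$ on $[0,\infty)$. So the Bayes error is at least $\ell(c)$. The densities of these laws are uniformly bounded, so Theorem 1(b) transfers the bound uniformly to the test errors of half-line rules. ∎

### 6.5 Proof of Theorem 3 and Corollary 1

In Theorem 3, $\lambda=S\kappa$, and the top eigenspace is spanned by the normalized sum $\bar U$ of all $S+1$ signals. If $(1-c)S\kappa^2\le c$, then Lemma 1, (5) and (6) give the result.

Otherwise take $z=\lambda$. The solution of (10) is the stated $t\in(0,1)$. By symmetry,
$$V=\sqrt t\,\bar U+\sqrt{(1-t)/(S+1)}\,\sum_sG_s$$
satisfies the equation in (8) for every $s$, and gives equality in (9). So, up to a common sign, every optimum has
$$P_{\mathcal U}V=\sqrt t\,\bar U,\qquad\langle V,T_s\rangle=h,\qquad T_s=\Omega_sV/h.$$
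By (9), $h^2=\omega\bar\kappa/\kappa$, where $\omega=(1+S\kappa)/(S+1)$.

We have $\langle\bar U,U_s\rangle=\sqrt\omega$ and $E[\bar UY]=\sqrt{\kappa/\omega}$. The formula for $T_s$ shows that $E[T_sY]$ does not depend on $s$. Also $\sum_sT_s=(S+1)hV$ at an optimum. Hence
$$B=\frac{\langle V,U_0\rangle}h=\sqrt{\kappa t/\bar\kappa},\qquad\gamma=h\,E[VY]=\sqrt{\bar\kappa t}.$$
The two limits follow from (5) and (6). Substituting the value of $t$ shows that $\bar\kappa t>\kappa$ is equivalent to $(1-c)S\kappa^2>\kappa+c$. This proves Theorem 3.

For the corollary, give $X$ strength $\kappa<c/(1+c)$. Put $R=\sqrt{1-\kappa}\,Y-\sqrt\kappa\,\epsilon_0$. Then $R\perp U_0$ and $Y=\sqrt\kappa\,U_0+\sqrt{1-\kappa}\,R$. Fix $q$ with $\sqrt{c/(1-c)}<q<1$, and take the auxiliary signals
$$U_s=\big(R,\ qU_0+\sqrt{1-q^2}\,\epsilon_s\big)',\qquad s\ge1.$$

For CCA we have $\lambda=q>z_*$. The top eigenvalue is simple, and its eigenvector is orthogonal to $R$. The preceding argument, with $S=1$ and $q$ in place of $\kappa$, shows that $T_0\perp R$ and that $B^2$ is a constant in $(0,1)$. Thus $\gamma=\sqrt\kappa\,B$. By (5) and (6), $\lim\hat L_{\rm CCA}>L^*$ and $\lim L_{\rm CCA}<1/2$.

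For GCCA let $S\to\infty$. The choice $T_0=G_0$ and $T_s=R$ for $s\ge1$ shows that $\sum_s\langle V,T_s\rangle\ge S$ at an optimum. Hence $\sum_s\langle V,T_s\rangle^2\ge S-1$, and (7) with $z=1$ gives $\sum_su_s\ge S-O(1)$. The operator $\sum_sP_{\mathcal U_s}$ has eigenvalue $S$ at $R$, and norm at most $2+Sq^2$ on $R^\perp$. So $V\to\pm R$.

By (2), $\langle T_0,R\rangle^2\le c(1-B^2)$, and the value $c$ is attainable. Since $T_0$ maximizes $\langle V,T_0\rangle$, we get $\langle T_0,R\rangle^2\to c$ and $B\to0$, uniformly over optimal tuples. Therefore $\gamma^2\to c(1-\kappa)>\kappa$, while the bound in (6) tends to $1/2$. Any sufficiently large fixed $S$ proves the corollary. ∎

### 6.6 Proof of Theorem 4

As in Section 6.3, $x_0$ is the normalized projection onto $\mathcal V_0$ of a unit vector $V_S\in\mathcal E$ that maximizes $\sum_{s=0}^S\|P_{\mathcal V_s}V\|$, whenever this projection is nonzero. The summands are 1-Lipschitz in $V$, and for $s\ge1$ they are independent and identically distributed. So, almost surely, their average converges uniformly to $\psi(V)=E\|P_{\mathcal V_1}V\|$. It suffices to show that $\pm\mathbf y$ are the only maximizers of $\psi$.

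The law of $\mathcal V_1$ is invariant under the orthogonal maps of $\mathcal E$ that fix $\mathbf y$. These act transitively on each level set of $a=\|P_{\mathcal V_1}\mathbf y\|$. The variable $a^2$ is the usual beta transform of Hotelling's two-sample statistic, and has a noncentral beta law [18]. Its density relative to the central law is a power series with positive coefficients. Hence the law of $\mathcal V_1$ has density $\chi(a)$ with respect to the uniform law, with $\chi$ strictly increasing.

Let $\Psi$ be an antiderivative of $\chi$, and put $b=\|P_{\mathcal V_1}V\|$. Under the uniform law, with expectation $E_0$, the variables $a$ and $b$ have the same distribution. Convexity of $\Psi$ gives
$$\psi(V)-\psi(\mathbf y)=E_0[\chi(a)(b-a)]\le E_0[\Psi(b)-\Psi(a)]=0.$$
By strict convexity, equality requires $a=b$ almost surely, and hence for every subspace by continuity. If $V\ne\pm\mathbf y$, a proper subspace containing $\mathbf y$ but not $V$ violates this. ∎

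### 6.7 Comments

The method of Section 6.1 draws on operator theory. Splitting a free product by the first letter of a word is the device behind Lehner's norm formulas [19]. The isometry $K$ is Popescu's Poisson kernel [20], and the use of Gaussian eigenvectors to model Haar subspaces follows Collins and Male [16]. Gerhold and Shalit [21] showed that strong convergence yields convergence of matrix ranges. Proposition 1 adds an explicit description of the limit for random subspaces, together with their overlaps with fixed vectors. These overlaps are what let us follow the labels.
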